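# Communication-free adaptation of consensus weights to the minimum guaranteed cost for high-order multiagent systems with white disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether adaptive interaction weights can minimize a global consensus cost when each link observes only its own relative state. The agents are identical, linear, stabilizable and not asymptotically stable. They use a fixed Riccati gain and a common clock on a connected undirected graph, and are driven by independent white disturbances of equal intensity that cover the input directions.

We prove that the derivative of the all-pairs quadratic cost with respect to a link weight is an affine function of the autocovariance of that link's signal, with coefficients independent of the graph. Up to scaling, no other weighting of the pairs has this property on all graphs.

The identity yields an adaptive law that exchanges no messages and can start from destabilizing weights. Almost surely, the stored weights approach the stationary points of the long-run average cost over the weights with infinite upward gain margin. If a scalar function of the agent and cost data has positive second derivative, they converge to the global minimizer, with cost error of order $1/t$ up to logarithms. For every agent in the class, they can instead be made to converge to the minimizer of a guaranteed cost, which is optimal within a graph-independent factor. The gradient identity and the convergence results also hold for leader-follower systems. The guarantees are asymptotic and do not bound the transient.

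## 1. Introduction

In a consensus protocol, each agent feeds back a weighted sum of the differences between its state and those of its neighbors. The weights decide whether the network is stable and how closely the agents agree under disturbances. This holds for both leaderless and leader-follower structures.

Good weights are usually computed from global information. For single integrators, the weights that minimize the mean-square disagreement solve a convex program posed on the whole graph [1, 2]. Suboptimal linear quadratic designs for general agents use bounds on the extreme Laplacian eigenvalues [3], and even the best common gain depends on the Laplacian [4]. Online methods replace this information by communication: the agents exchange adjoint variables [5], run layers of spectral estimators [6], or average samples of the global cost [7].

Adaptive protocols [8, 9] need neither global information nor messages. Each link increases its weight according to a quadratic form of its own relative state. Xi, Yang, Liu and Zheng [10] combined such a law with a cost that charges the disagreement of all pairs of agents, and proposed that local adaptation can regulate this global quantity. However, their bound contains an integral of the closed-loop trajectory, and their limiting weights are neither identified nor compared with the best ones. Three questions remain:

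1. Does the signal on one link reveal how its weight affects the global cost?
2. Is the all-pairs cost special in this respect?
3. Can links that never communicate drive their weights to the optimum from an arbitrary start?

This paper answers these questions for identical agents with independent white disturbances, under Assumption 1 below. Theorem 1 expresses the exact gradient of the global cost through the autocovariance of a single link. Theorem 2 shows that equal weighting of all pairs is necessary for such a formula to hold on all graphs. Theorem 3 and Corollary 1 give an adaptive law that reaches the global optimum under a scalar convexity condition, and comes within a graph-independent factor of it in general. The benchmark is the best constant weight vector with infinite upward gain margin, chosen with full knowledge of the graph.

The results differ from the closest earlier work in three ways. First, unlike those in [8–10], the limiting weights solve a stated optimization problem. Second, unlike [5–7], nothing is communicated. The method of [7] treats more general systems without a model, but it also needs a stabilizing initial controller and state resets, which are not needed here. Third, the gradient identity holds for agents of any order, with several inputs and unstable modes.

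Several ideas have precedents. Local rules that optimize a global quantity are known for static flow and resistor networks [11, 12], and optimal noise-canceling oscillator couplings have been related to local steady flows [13]. Laplacian eigenvalues can be identified from sparse measurements [14], and cost gradients of a single feedback loop can be obtained by spectral analysis [15]. The modal decomposition and the analysis of inexact gradient steps used below are standard.

Section 2 treats leaderless systems and Section 3 treats leader-follower systems. Section 4 works out examples in closed form, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\otimes$ the Kronecker product. The coordinate vectors are $\mathbf e_i$, and $\mathbf 1$ is the vector of ones. Inequalities are entrywise for vectors and in the semidefinite order for symmetric matrices. We write $\mathrm{sat}(a)=\max\{-1,\min\{1,a\}\}$.

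## 2. Leaderless self-optimizing consensualization

This section formulates the problem, proves the local gradient identity and its converse, and then constructs the adaptive law.

### 2.1. Problem description for leaderless cases

Let $G$ be a connected undirected graph with $N\ge2$ agents, $m$ links and neighbor sets $N_i$. The agents obey

$$\mathrm dx_i=(Ax_i+Bu_i)\,\mathrm dt+D\,\mathrm d\beta_i,\qquad x_i\in\mathbb R^d,\tag{1}$$

where the $\beta_i$ are independent standard Wiener processes with filtration $\mathcal F_t$. Put $\Sigma=DD^T$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $A$ is not Hurwitz, and $\operatorname{im}B\subseteq\operatorname{im}D$. The agents have a common clock and measure the relative states of their neighbors exactly.

As in [10], fix $\gamma>0$ and $P>0$ with $PA+A^TP-\gamma PBB^TP<0$, and set $K=B^TP$. The protocol and the running cost are

$$u_i=K\sum_{k\in N_i}w_{ik}(t)(x_k-x_i),\qquad w_{ik}=w_{ki}\ge0,\tag{2}$$

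$$q(t)=\frac1{2N}\sum_{i,k=1}^N(x_i-x_k)^TQ(x_i-x_k)+\sum_{i=1}^Nu_i^TRu_i+\rho\,\mathbf 1^Tw(t).\tag{3}$$

Here $w\in\mathbb R^m$ collects the link weights, $Q>0$, $R\ge0$ and $\rho\ge0$. We require $R>0$ or $\rho>0$, so that large weights have a price.

Let the columns of $\bar U$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\eta=(\bar U^T\otimes I)x$. For a link $l=\{i,k\}$ with either orientation, define

$$y_l=x_i-x_k,\qquad b_l=\bar U^T(\mathbf e_i-\mathbf e_k),\qquad L(w)=\sum_lw_lb_lb_l^T.$$

Then, with a standard Wiener process $\bar\beta$,

$$\begin{aligned}
\mathrm d\eta&=\big(I\otimes A-L(w)\otimes BK\big)\eta\,\mathrm dt+(I\otimes D)\,\mathrm d\bar\beta,\qquad y_l=(b_l^T\otimes I)\eta,\\
q&=\eta^T\big(I\otimes Q+L(w)^2\otimes K^TRK\big)\eta+\rho\,\mathbf 1^Tw.
\end{aligned}\tag{4}$$

For some $\alpha>0$, unknown to the agents,

$$1\le\|b_l\|^2\le2,\qquad\sum_lb_lb_l^T\ge\alpha I,\qquad w\mapsto L(w)\text{ is injective}.\tag{5}$$

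Write $A_\lambda=A-\lambda BK$. The matrix $P$ gives a common strict Lyapunov function for all $\lambda\ge\gamma/2$. Hence

$$\Lambda=\{\lambda\ge0:A_\lambda\text{ is not Hurwitz}\}$$

is compact, and it contains $0$. Let $\lambda_0=\max\Lambda$. By the common Lyapunov function and compactness, for each $\delta>0$ there are $C,\kappa>0$ with

$$\|e^{A_\lambda t}\|\le Ce^{-\kappa t}\qquad(\lambda\ge\lambda_0+\delta,\ t\ge0).\tag{6}$$

The admissible weights form the convex set

$$\Omega=\{w\ge0:L(w)>\lambda_0I\}.$$

These are the weights that stabilize (4) and still do so after multiplication by any factor larger than one. If $\Lambda=[0,\lambda_0]$, then $\Omega$ contains all nonnegative stabilizing weights.

Let $X(\lambda)$ be the symmetric rational matrix function that solves

$$A_\lambda X+XA_\lambda^T+\Sigma=0.\tag{7}$$

For a design parameter $c\ge0$, define

$$h_c(\lambda)=\operatorname{tr}\big((Q+\lambda^2K^TRK)X(\lambda)\big)+\frac c{\lambda-\lambda_0},\qquad J_c(w)=\operatorname{tr}h_c(L(w))+\rho\,\mathbf 1^Tw.\tag{8}$$

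For constant $w\in\Omega$, an orthonormal eigenbasis of $L(w)$ splits (4) into independently driven modes with matrices $A_{\lambda_i}$. Thus $J_0(w)$ is the stationary mean of $q$. We call $J_c\ge J_0$ the *guaranteed cost*. Its extra term penalizes a small stability margin.

**Definition 1.** An adaptive law is *link-local* if $w_l(t)$ depends only on $t$, the initial weight of $l$, the past of $y_l$, and the agent and cost data. System (1) is *self-optimizing with factor* $\chi$ if a single link-local law gives

$$\limsup_{T\to\infty}\frac1T\int_0^Tq(t)\,\mathrm dt\le\chi\inf_{w\in\Omega}J_0(w)\quad\text{almost surely}$$

on every connected graph, from all initial states and all nonnegative initial weights.

**Remark 1.** The first term of (3) is half the integrand of the cost in [10]. The corresponding part of $J_0(w)$ is half the expected value of that cost for the undisturbed system with constant weights and independent, centered initial states of covariance $\Sigma$. Persistent disturbances are used here because they keep supplying data.

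### 2.2. Link-local gradients for leaderless cases

We use three standard facts for symmetric matrices with spectra in an interval on which $h$ is smooth [16]:

- The derivative of $\operatorname{tr}h(L)$ in the direction $Z$ is $\operatorname{tr}(h'(L)Z)$.
- One has $\|h'(L)-h'(\tilde L)\|_F\le\sup|h''|\,\|L-\tilde L\|_F$.
- If $h$ is convex, so is $\operatorname{tr}h(L)$.

Put $X_t(\lambda)=\int_0^te^{A_\lambda s}\Sigma e^{A_\lambda^Ts}\,\mathrm ds$.

**Lemma 1.** *Under Assumption 1, the following statements hold.*

*(a) The rational function $h_c'$ is bounded at infinity. If $R>0$, then $h_c(\lambda)\to\infty$ as $\lambda\to\infty$.*

*(b) For $\lambda\in\Lambda$, $\|X_t(\lambda)\|\to\infty$ as $t\to\infty$. Moreover, $\operatorname{tr}X(\lambda)$ and $h_c(\lambda)$ tend to infinity as $\lambda\downarrow\lambda_0$.*

*(c) The number $M_0=\sup_{\mu\ge\lambda>\lambda_0}\big(\operatorname{tr}X(\mu)+h_c'(\lambda)\big)$ is finite.*

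**Proof.** (a) By (6), $X$ is bounded at infinity. Multiplying (7) by $P$ and taking traces gives

$$2\lambda\operatorname{tr}(KXK^T)=\operatorname{tr}\big((PA+A^TP)X\big)+\operatorname{tr}(P\Sigma)=O(1).$$

So $h_c=O(\lambda)$, and rationality gives $h_c'=O(1)$. Equation (7) also gives

$$2\lambda\operatorname{tr}(KB\,KXK^T)=\operatorname{tr}(K\Sigma K^T)+2\operatorname{tr}(KAXK^T).$$

The last term tends to zero, because $\|XK^T\|^2\le\|X\|\,\|KXK^T\|$. The first term on the right is positive, because $KB=B^TPB\ne0$ and $\operatorname{im}B\subseteq\operatorname{im}D$. Hence $\lambda^2\operatorname{tr}(KXK^T)\to\infty$.

(b) Let $z^*A_\lambda=\sigma z^*$ with $z\ne0$ and $\operatorname{Re}\sigma\ge0$. If $z^*D=0$, then $z^*B=0$ and $z^*A=\sigma z^*$, contrary to stabilizability. Thus $z^*X_t(\lambda)z\ge t\|z^*D\|^2\to\infty$. The second claim follows because $X_t$ is continuous in $\lambda$ and $X\ge X_t$ on $(\lambda_0,\infty)$.

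(c) The function $h_c$ is positive on $(\lambda_0,\infty)$ and has a pole at $\lambda_0$. On some interval $(\lambda_0,\bar\lambda]$ it therefore decreases and satisfies $-h_c'\ge h_c/\lambda_{\min}(Q)$. Since $\operatorname{tr}X\le h_c/\lambda_{\min}(Q)$, the expression in (c) is nonpositive for $\mu\le\bar\lambda$. For $\mu\ge\bar\lambda$, $\operatorname{tr}X(\mu)$ is bounded, while $h_c'$ is bounded above on all of $(\lambda_0,\infty)$. $\Box$

In particular, the sublevel sets of $J_c$ are compact subsets of $\Omega$.

**Lemma 2.** *Let $Z(\lambda)=(W_0+\lambda W_1)^{-1}z$, where $W_0,W_1,z$ are constant and $\det(W_0+\lambda W_1)\not\equiv0$. If an entry of $Z$ has a pole of order $r$ at $p\in\mathbb C$, then the complex span of the entries of $Z$ contains $(\lambda-p)^{-j}$ for $j=1,\dots,r$.*

**Proof.** Let $f$ be that entry, with principal part $\sum_{j=1}^rf_j(\lambda-p)^{-j}$. The resolvent identity reads

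$$\frac{Z(\mu)-Z(\lambda)}{\lambda-\mu}=(W_0+\mu W_1)^{-1}W_1Z(\lambda).$$

Multiply by $(\mu-p)^{k-1}$ and take the residue at $\mu=p$. The right side becomes a constant matrix times $Z(\lambda)$. The entry of the left side that corresponds to $f$ becomes $\sum_{j=0}^{r-k}f_{k+j}(\lambda-p)^{-j-1}$. Since $f_r\ne0$, taking $k=r,r-1,\dots,1$ proves the claim. $\Box$

For constant $w\in\Omega$, let $\Gamma_l(s)=\mathbb E[y_l(t+s)y_l^T(t)]$ be the stationary autocovariance of link $l$.

**Theorem 1.** *Under Assumption 1, there are a real number $f_0$, a real matrix $F_0$ and a real matrix function $F$, depending only on $(A,B,K,\Sigma,Q,R,c)$, such that for every connected graph, every $w\in\Omega$ and every link $l$,*

$$\frac{\partial J_c}{\partial w_l}=\rho+f_0\|b_l\|^2+\operatorname{tr}\big(F_0\Gamma_l(0)\big)+\int_0^\infty\operatorname{tr}\big(F(s)\Gamma_l(s)\big)\,\mathrm ds.\tag{9}$$

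*Here $\|b_l\|^2=2$. The entries of $F$ are finite linear combinations of functions $s^je^{-\sigma s}$ with $0\le j<d$ and $\operatorname{Re}\sigma\ge0$.*

**Proof.** Let $v_i$ be orthonormal eigenvectors of $L(w)$ with eigenvalues $\lambda_i$. Then, for $s\ge0$,

$$\frac{\partial J_c}{\partial w_l}=\rho+\sum_i(b_l^Tv_i)^2h_c'(\lambda_i),\qquad\Gamma_l(s)=\sum_i(b_l^Tv_i)^2e^{A_{\lambda_i}s}X(\lambda_i).\tag{10}$$

The two sums have the same coefficients. It therefore suffices to prove

$$h_c'(\lambda)=f_0+\operatorname{tr}\big(F_0X(\lambda)\big)+\int_0^\infty\operatorname{tr}\big(F(s)e^{A_\lambda s}X(\lambda)\big)\,\mathrm ds\qquad(\lambda>\lambda_0).\tag{11}$$

For $\operatorname{Re}\sigma\ge0$, define the rational functions $Y_k^\sigma=(\sigma I-A_\lambda)^{-k}X$. For $\lambda>\lambda_0$ and $k\ge1$,

$$Y_k^\sigma(\lambda)=\int_0^\infty\frac{s^{k-1}e^{-\sigma s}}{(k-1)!}\,e^{A_\lambda s}X(\lambda)\,\mathrm ds.\tag{12}$$

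Let $p\in\mathbb C$ be a pole of $X$ of order $r$. We claim that, for some $\sigma$ with $\operatorname{Re}\sigma\ge0$, the function $Y_d^\sigma$ has a pole of order at least $r+1$ at $p$.

The matrix $X_*=\lim_{\lambda\to p}(\lambda-p)^rX(\lambda)$ is nonzero and satisfies $X_*=X_*^T$. By (7), $A_pX_*+X_*A_p^T=0$. If the claim fails, then for every eigenvalue $\sigma$ of $A_p$ with $\operatorname{Re}\sigma\ge0$,

$$X_*=(\sigma I-A_p)^d\lim_{\lambda\to p}(\lambda-p)^rY_d^\sigma(\lambda).$$

So the columns of $X_*$ have no component in the generalized eigenspace of any such $\sigma$. Let $\Pi$ be the spectral projection of $A_p$ for the open left half-plane. Then $X_*=\Pi X_*$, and symmetry gives $X_*=\Pi X_*\Pi^T$. Consequently,

$$X_*=e^{A_pt}X_*e^{A_p^Tt}=(e^{A_pt}\Pi)X_*(e^{A_pt}\Pi)^T\to0\qquad(t\to\infty).$$

This contradiction proves the claim.

For this $\sigma$, the tuple $(X,Y_1^\sigma,\dots,Y_d^\sigma)$ solves (7) together with $(\sigma I-A_\lambda)Y_k^\sigma=Y_{k-1}^\sigma$. This linear system is affine in $\lambda$, has a constant right side, and is nonsingular for $\lambda>\lambda_0$. By Lemma 2, the entries of the tuple span $(\lambda-p)^{-j}$ for $1\le j\le r+1$.

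Finally, $h_c'$ is bounded at infinity. Each of its poles is a pole of $X$, and the order is larger by at most one. This includes $\lambda_0$, by Lemma 1(b). By partial fractions, $h_c'$ is a constant plus a linear combination of entries of $X$ and of finitely many $Y_k^\sigma$. Substituting (12) and taking real parts gives (11). $\Box$

The next theorem shows that the complete-graph structure of the cost in [10] is what makes such a formula possible.

**Theorem 2.** *Let Assumption 1 hold and let $G$ be complete with $N\ge3$. Given numbers $s_{ik}$, let $\tilde J(w)$ be the stationary mean of $\sum_{i<k}s_{ik}(x_i-x_k)^TQ(x_i-x_k)$. Suppose that, for each link $l$, the function $\Gamma_l$ determines $\partial\tilde J/\partial w_l$ as $w$ ranges over $\Omega$. Then all $s_{ik}$ are equal.*

**Proof.** Put $S=\sum_ls_lb_lb_l^T$ and $g(\lambda)=\operatorname{tr}(QX(\lambda))$. Then $\tilde J=\operatorname{tr}(Sg(L(w)))$. Since $g$ has a pole, there is $\lambda>\lambda_0$ with $g''(\lambda)\ne0$.

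Fix $b=b_l$ and a unit vector $z\perp b$, and consider

$$L_\pm=\lambda I\pm\varepsilon(bz^T+zb^T).$$

On the complete graph, $w\mapsto L(w)$ is a linear bijection onto the symmetric matrices, and $\lambda I$ corresponds to the weights $\lambda/N$. Hence both $L_\pm$ come from weights in $\Omega$ for small $\varepsilon$. The reflection $I-2zz^T$ fixes $b$ and exchanges $L_+$ and $L_-$. By (10), they give the same $\Gamma_l$.

Expanding $g$ at $\lambda$ gives

$$\frac{\partial\tilde J}{\partial w_l}\Big|_{L_\pm}=g'(\lambda)\,b^TSb\pm2\varepsilon g''(\lambda)\,b^TSz+O(\varepsilon^2).$$

So $b^TSz=0$, and every $b_l$ is an eigenvector of $S$. The vectors of adjacent links are not orthogonal, so all these eigenvalues coincide. The $b_l$ span the space, so $S$ is a multiple of $I$. Injectivity of $L$ completes the proof. $\Box$

### 2.3. Self-optimizing consensus design for leaderless cases

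Formula (9) is meaningless while the network is unstable, and a link cannot test directly whether $w\in\Omega$. We therefore combine (9) with a mean-square term of the kind used in [8–10]. Lemma 1(c) supplies a threshold for this term that does not disturb the optimum. Set

$$M=1+2\max\{0,M_0\},\qquad\epsilon_n=n^{-1/2},\qquad\tau_n=n^3\exp(n^{1/3}).$$

Time is divided into episodes $n=1,2,\dots$. In episode $n$, link $l$ stores a weight $\theta_l^n\ge0$. The episode has two parts:

- There are $n$ *test phases*, each of length $n^3$. In the $j$th one, $w_l=(1+j/\sqrt n)\theta_l^n$. They may be omitted if $\Lambda=[0,\lambda_0]$.
- There is one *main phase* $[t_n,t_n+\tau_n+n]$, in which $w_l=\theta_l^n$.

Let $\hat v_l$ be the largest of the time averages of $\|y_l\|^2$ over the phases of the episode. At the end of the episode the link computes

$$\begin{aligned}
\hat\Gamma_l(s)&=\frac1{\tau_n}\int_{t_n}^{t_n+\tau_n}y_l(t+s)y_l^T(t)\,\mathrm dt\qquad(0\le s\le n),\\
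\hat H_l&=f_0\|b_l\|^2+\operatorname{tr}\big(F_0\hat\Gamma_l(0)\big)+\int_0^n\operatorname{tr}\big(F(s)\hat\Gamma_l(s)\big)\,\mathrm ds,\\
\hat g_l&=\rho+\min\{\hat H_l,\ M-\hat v_l\},\\
\theta_l^{n+1}&=\max\{0,\ \theta_l^n-\epsilon_n\,\mathrm{sat}(\hat g_l)\}.
\end{aligned}\tag{13}$$

These quantities are even in $y_l$, so both endpoints obtain the same weight without exchanging anything.

Call $w\in\Omega$ *stationary* if $\partial J_c/\partial w_l\ge0$ for all $l$, with equality whenever $w_l>0$. Let $\theta(t)$ be the vector stored at time $t$.

**Theorem 3.** *Let Assumption 1 hold and let $c\ge0$. For every connected graph, every initial state and every $\theta^1\ge0$, protocol (2) with law (13) has the following properties almost surely.*

*(i) The sequence $\theta^n$ eventually stays in a compact subset of $\Omega$. All its limit points are stationary, and $J_c(\theta^n)$ converges to a limit $J_\infty$.*

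*(ii) One has $\limsup_{T\to\infty}T^{-1}\int_0^Tq\,\mathrm dt\le J_\infty$. If $c=0$, the time average converges to $J_\infty$.*

*(iii) If $h_c''>0$ on $(\lambda_0,\infty)$, then $J_c$ has a unique minimizer $w^*$ in $\Omega$, and*

$$\|\theta(t)-w^*\|^2+J_c(\theta(t))-J_c(w^*)=O\!\left(\frac{(\log t)^{6d+9}}t\right).$$

*The implied constant may depend on the graph, the initial data and the sample path.*

**Proof.** *Step 1: the weights become admissible.* Put $\nu=\alpha/(4m)$ and $H=16(M+\rho+1)/\nu$. The matrix $X_t(\lambda)$ is increasing in $t$ and continuous in $\lambda$, and $\Lambda$ is compact. By Lemma 1(b), there are deterministic $T_0,\delta>0$ such that

$$\|X_{T_0}(\lambda)\|\ge H\quad\text{whenever }\operatorname{dist}(\lambda,\Lambda)\le2\delta.\tag{14}$$

For large $n$, every $\lambda\in[0,\lambda_0+2\delta]$ has a phase whose multiplier $\varsigma\ge1$ satisfies $\operatorname{dist}(\varsigma\lambda,\Lambda)\le2\delta$. Indeed, if the main phase fails, then $2\delta<\lambda<\lambda_0$, and some test phase gives $|\varsigma\lambda-\lambda_0|\le\lambda_0/\sqrt n\le2\delta$. If $\Lambda=[0,\lambda_0]$, the main phase always works.

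Call a unit eigenvector $v$ of $L(\theta^n)$ *weak* if its eigenvalue is at most $\lambda_0+2\delta$. Call link $l$ *exposed* if $(b_l^Tv)^2\ge\nu$ for some weak $v$. These properties are determined at the start of the episode. We show that exposed links take a full upward step with high probability.

Fix an exposed link, a corresponding weak eigenvalue $\lambda$, and a phase $[t_*,t_*+T]$ as above. For $t\in[t_*+T_0,t_*+T]$, the law of $y_l(t)$ given $\mathcal F_{t-T_0}$ is Gaussian with covariance at least $\nu X_{T_0}(\varsigma\lambda)$. By (14), its variance in some direction is at least $\nu H$. Let $I_t$ be the indicator of $\|y_l(t)\|^2\ge\nu H/4$. Whatever the conditional mean is, the bound on the Gaussian density gives

$$\pi_t:=\mathbb E[I_t\mid\mathcal F_{t-T_0}]\ge1-(2\pi)^{-1/2}>\tfrac12.$$

The variables $I_t-\pi_t$ are bounded by one and are orthogonal at lags of at least $T_0$. Their integral over $[t_*+T_0,t_*+T]$ therefore has second moment at most $2T_0T$. For $T\ge4T_0$ we have $\int\pi_t\,\mathrm dt\ge3T/8$. By Chebyshev's inequality, $\int I_t\,\mathrm dt\ge T/4$ except with probability at most $128T_0/T$. When this holds,

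$$\hat v_l\ge\nu H/16=M+\rho+1,\qquad\text{so}\qquad\hat g_l\le-1.$$

Since $T\ge n^3$, the Borel–Cantelli lemma shows that, for all large $n$, every exposed link increases its stored weight by $\epsilon_n$.

Put $V_n=L(\theta^{n+1})-L(\theta^n)$. No weight changes by more than $\epsilon_n$, so $\|V_n\|_F\le2m\epsilon_n$. For every weak $v$,

$$v^TV_nv\ge\epsilon_n\Big(\sum_l(b_l^Tv)^2-2m\nu\Big)\ge\frac{\alpha\epsilon_n}2.$$

Let $Z_n$ be the positive part of $(\lambda_0+2\delta)I-L(\theta^n)$. Then $z_n=\|Z_n\|_F$ is the distance from $L(\theta^n)$ to the set of symmetric matrices that are at least $(\lambda_0+2\delta)I$, and this set contains $L(\theta^n)+Z_n$. The range of $Z_n$ is spanned by weak eigenvectors, and $\operatorname{tr}Z_n\ge z_n$. Therefore

$$z_{n+1}^2\le\|Z_n-V_n\|_F^2\le z_n^2-\alpha\epsilon_nz_n+4m^2\epsilon_n^2.$$

Fix $\varepsilon>0$ and take $n$ large. If $z_n\ge\varepsilon$, then $z_n^2$ decreases by at least $\alpha\varepsilon\epsilon_n/2$. If $z_n<\varepsilon$, then $z_{n+1}<2\varepsilon$. Since $\sum\epsilon_n=\infty$, it follows that $z_n\to0$. So eventually

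$$\theta^n\in\Omega_\delta:=\{w\ge0:L(w)\ge(\lambda_0+\delta)I\}.$$

*Step 2: the links recover the gradient.* If $\theta^n\in\Omega_\delta$, then all weights applied in episode $n$ lie in $\Omega_\delta$, and (6) applies to all modes. In this step $C$ denotes deterministic constants that may depend on the graph.

For large $n$, the transition matrix of each phase has norm at most $1/2$. The noise adds a centered Gaussian vector with bounded covariance. By Gaussian tail bounds and Borel–Cantelli, these vectors eventually have norm at most $\sqrt n/4$. Hence eventually $\|\eta\|\le\sqrt n$ at the start of every phase of episode $n$.

Consider a phase that starts at $t_*$ with weights in $\Omega_\delta$ and $\|\eta(t_*)\|\le\sqrt n$. Let $\Gamma$ be the stationary autocovariance of $\eta$ for those weights. If $T\ge n^3$, $s\ge0$, and $T+s$ does not exceed the length of the phase, then

$$\mathbb E\left[\Big\|\frac1T\int_{t_*}^{t_*+T}\eta(t+s)\eta^T(t)\,\mathrm dt-\Gamma(s)\Big\|^2\ \Big|\ \mathcal F_{t_*}\right]\le\frac CT.\tag{15}$$

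To see this, write $\eta$ as a stationary solution plus an exponentially decaying transient. For the stationary part, the Gaussian fourth-moment formula bounds the variance of each entry by

$$\frac1T\int_{-\infty}^\infty\big(\|\Gamma(r)\|^2+\|\Gamma(r+s)\|\,\|\Gamma(r-s)\|\big)\,\mathrm dr\le\frac CT.$$

The terms containing the transient have root mean square at most $Cn/T\le CT^{-1/2}$. This proves (15).

Put $H_l=\partial J_c(\theta^n)/\partial w_l-\rho$. Theorem 1, (15) and Minkowski's inequality bound the root mean square of $\hat H_l-H_l$ by

$$Cn^d\tau_n^{-1/2}+Ce^{-\kappa n/2}\le Cn^d\tau_n^{-1/2}.$$

By Chebyshev's inequality and Borel–Cantelli, the following hold for all large $n$:

- $|\hat H_l-H_l|\le n^{d+1}\tau_n^{-1/2}$ for all $l$.
- In every phase, the averages of $\|y_l\|^2$ and of $\eta\eta^T$ are within $1$ of their stationary means.
- In the main phase, the average of $\eta\eta^T$ is within $n\tau_n^{-1/2}$ of its stationary mean.

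By the second property, (10) and Lemma 1(c),

$$\hat v_l\le1+\sum_i(b_l^Tv_i)^2\big(M_0-h_c'(\lambda_i)\big)\le M-H_l.$$

So the minimum in (13) does not increase the estimation error. We conclude that

$$\hat g=\nabla J_c(\theta^n)+\xi_n,\qquad\|\xi_n\|^2\le m\zeta_n,\qquad\zeta_n:=n^{2d+2}/\tau_n.\tag{16}$$

*Step 3: descent.* By Lemma 1(a), $h_c'$ and $h_c''$ are bounded on $[\lambda_0+\delta,\infty)$. So $\nabla J_c$ is bounded and Lipschitz on the convex set $\Omega_\delta$. For large $n$ we may therefore write $\mathrm{sat}(\hat g_l)=a_l\hat g_l$ with $a\le a_l\le1$, where $a>0$ is fixed.

The step $\phi=\theta^{n+1}-\theta^n$ minimizes $\hat g^T\phi+\sum_l\phi_l^2/(2a_l\epsilon_n)$ subject to $\theta^n+\phi\ge0$. Thus, for large $n$ and every $\psi$ with $\theta^n+\psi\ge0$,

$$\begin{aligned}
J_c(\theta^{n+1})-J_c(\theta^n)&\le\hat g^T\phi+\frac{\|\phi\|^2}{2\epsilon_n}+\epsilon_n\|\xi_n\|^2\\
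&\le\hat g^T\psi+\frac{\|\psi\|^2}{2a\epsilon_n}+\epsilon_n\|\xi_n\|^2\\
&\le\nabla J_c(\theta^n)^T\psi+\frac{\|\psi\|^2}{a\epsilon_n}+2\epsilon_n\|\xi_n\|^2.
\end{aligned}\tag{17}$$

The first line uses the Lipschitz bound and $|\xi_n^T\phi|\le\epsilon_n\|\xi_n\|^2+\|\phi\|^2/(4\epsilon_n)$.

Let $\mathcal R(w)=\max\{0,w-\nabla J_c(w)\}-w$. This map is Lipschitz on $\Omega_\delta$, vanishes exactly at the stationary points, and satisfies $\nabla J_c^T\mathcal R\le-\|\mathcal R\|^2$. Taking $\psi=\frac12a\epsilon_n\mathcal R(\theta^n)$ in (17) gives

$$J_c(\theta^{n+1})\le J_c(\theta^n)-\tfrac14a\epsilon_n\|\mathcal R(\theta^n)\|^2+2m\epsilon_n\zeta_n.$$

Since $J_c\ge0$ and $\sum\zeta_n<\infty$, the values $J_c(\theta^n)$ converge and $\sum\epsilon_n\|\mathcal R(\theta^n)\|^2<\infty$. The iterates thus stay in a compact sublevel set, and $\liminf\|\mathcal R(\theta^n)\|=0$.

Successive values of $\mathcal R(\theta^n)$ differ by $O(\epsilon_n)$. Each passage of its norm from $\varepsilon$ to $2\varepsilon$ therefore contributes a fixed positive amount to the convergent sum. Hence $\mathcal R(\theta^n)\to0$, which proves (i).

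*Step 4: the incurred cost.* By Step 2 and the boundedness of $\theta^n$, the main phase of episode $n$ costs $\tau_n(J_0(\theta^n)+o(1))$. Its test phases together cost $O(n^5)=o(\tau_n)$. The episode has length $\tau_n(1+o(1))$. Since $\tau_{n+1}/\tau_n\to1$ and $q\ge0$, an unfinished last episode does not affect the limiting average. The finitely many early episodes have finite cost. As $J_0\le J_c$, statement (ii) follows.

*Step 5: the rate.* Suppose $h_c''>0$. On each compact interval in $(\lambda_0,\infty)$, $h_c$ remains convex after subtracting a small multiple of $\lambda^2$. Since $L$ is injective, $J_c$ is strongly convex on every compact convex subset of $\Omega$. It therefore has a unique minimizer $w^*$.

Let $\mu>0$ be a modulus of strong convexity on such a subset containing $w^*$ and all late iterates. Put $\Delta_n=J_c(\theta^n)-J_c(w^*)$. Then

$$\nabla J_c(\theta^n)^T(w^*-\theta^n)\le-\Delta_n-\tfrac\mu2\|w^*-\theta^n\|^2.$$

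Taking $\psi=\frac12\mu a\epsilon_n(w^*-\theta^n)$ in (17) gives

$$\Delta_{n+1}\le\big(1-\tfrac12\mu a\epsilon_n\big)\Delta_n+2m\epsilon_n\zeta_n.$$

Because $\zeta_{n+1}/\zeta_n=1-O(n^{-2/3})=1-o(\epsilon_n)$, induction yields $\Delta_n=O(\zeta_n)$. Also $\|\theta^n-w^*\|^2\le2\Delta_n/\mu$.

For $t$ in episode $n$ we have $\tau_{n-1}\le t=O(n\tau_n)$. Hence $n=O((\log t)^3)$ and $\zeta_n=O(n^{2d+3}/t)$. This proves (iii). $\Box$

The convexity condition can always be met by a choice of $c$ that does not involve the graph.

**Corollary 1.** *Under Assumption 1, there is $c\ge0$, depending only on the agent and cost data, such that $h_c''>0$ on $(\lambda_0,\infty)$. With this $c$, law (13) makes system (1) self-optimizing with the finite factor*

$$\chi=1+\frac c{\inf_{\lambda>\lambda_0}(\lambda-\lambda_0)h_0(\lambda)}.$$

*If $h_0''>0$ on $(\lambda_0,\infty)$, one may take $c=0$. The average cost then converges almost surely to $\min_\Omega J_0$.*

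**Proof.** We have $h_0''>0$ just to the right of the pole $\lambda_0$, and $h_0''=O(\lambda^{-3})$ at infinity by Lemma 1(a). So $(\lambda-\lambda_0)^3h_0''$ is bounded below. Hence $h_c''=h_0''+2c(\lambda-\lambda_0)^{-3}$ is positive for large $c$.

The infimum in $\chi$ is positive because $h_0$ has a pole at $\lambda_0$ and (7) gives $\operatorname{tr}X\ge\operatorname{tr}\Sigma/(2\|A_\lambda\|)$. Thus $h_c\le\chi h_0$, and so $\min J_c\le\chi\min J_0$. Now apply Theorem 3(ii) and (iii). $\Box$

**Remark 2.** The test phases are needed only when $A_\lambda$ is Hurwitz for some $\lambda\in(0,\lambda_0)$. They keep the weights from settling in such an isolated stability region. Up to time $t$, their total duration and their largest multiplier are bounded by powers of $\log t$. When they are omitted, the applied weights equal the stored weights and no probing is used.

**Remark 3.** Theorem 3 does not bound the transient, which can be very large when the initial weights are destabilizing. The comparison is with constant weights in $\Omega$ and the given gain $K$, not with arbitrary dynamic controllers. When $h_0$ is not convex, exact global minimization of $J_0$ is not claimed. One then obtains either stationarity for $J_0$, by taking $c=0$, or the factor $\chi$ of Corollary 1.

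## 3. Leader-follower self-optimizing consensualization

This section transfers the design to tracking, where the star graph takes the place of the complete graph in the cost.

### 3.1. Problem description for leader-follower cases

Let agent 1 be an undisturbed leader with $\dot x_1=Ax_1$. Agents $2,\dots,N$ obey (1) and (2). Links among followers are undirected, and every follower is joined to the leader by a path. A follower that observes the leader knows which neighbor it is. The running cost is

$$q(t)=\sum_{i=2}^N\big((x_i-x_1)^TQ(x_i-x_1)+u_i^TRu_i\big)+\rho\,\mathbf 1^Tw(t).\tag{18}$$

Let $\eta$ stack the errors $x_i-x_1$, and index the coordinates of $\mathbb R^{N-1}$ by the followers. Put $b_l=\mathbf e_i$ for a link from the leader to follower $i$, and $b_l=\mathbf e_i-\mathbf e_k$ for a link between followers. Define $L(w)$, $\Omega$ and $J_c$ from these vectors as before.

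### 3.2. Self-optimizing consensus design for leader-follower cases

**Theorem 4.** *Under Assumption 1, Theorems 1 and 3 and Corollary 1 hold for the leader-follower system with cost (18). The quantities $f_0,F_0,F,M,c,\chi$ are unchanged. In (9) and (13), $\|b_l\|^2$ equals $1$ on leader links and $2$ on the other links.*

**Proof.** The vector $\eta$ satisfies (4), with $\bar\beta$ formed from the followers' Wiener processes.

If $b_l^Tz=0$ for all $l$, then $z$ vanishes at the neighbors of the leader and is constant along follower links, so $z=0$. Hence $\sum_lb_lb_l^T>0$. The off-diagonal entries of $L(w)$ determine the follower weights, and its row sums determine the leader weights. Thus (5) holds.

The proofs of Theorems 1 and 3 and Corollary 1 use the network only through (4) and (5). $\Box$

**Remark 4.** Here all links adapt, whereas only the leader links adapt in [10]. For exponentially unstable agents that restriction can fail. Take a chain of followers with unit weights, joined to the leader at one end. The test vector equal to $0$ at the first follower and $1$ at the others gives $\lambda_{\min}(L)\le1/(N-2)$ for every leader weight. So for scalar agents with $A>0$, no leader weight stabilizes a sufficiently long chain.

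## 4. Illustrative examples

The following examples are computed in closed form. In each of them $h_0''>0$ and $\Lambda=[0,\lambda_0]$, so law (13) with $c=0$ reaches the exact optimum without test phases.

### 4.1. Examples for leaderless cases

*First-order agents.* Let $A=a\ge0$ and $B=D=K=1$. Then $\lambda_0=a$, and

$$h_0(\lambda)=\frac{Q+R\lambda^2}{2(\lambda-a)},\qquad\frac{\partial J_0}{\partial w_l}=\rho+R-(Q+Ra^2)\int_0^\infty\Gamma_l(s)\,\mathrm ds.$$

Now take $a=R=0$, $Q=1$ and $\rho>0$. Let $G$ be a tree in which link $l$ separates $n_l$ agents from the other $N-n_l$. The effective resistance formula [2] gives

$$J_0=\sum_l\Big(\frac{n_l(N-n_l)}{2Nw_l}+\rho w_l\Big),\qquad w_l^*=\sqrt{\frac{n_l(N-n_l)}{2\rho N}}.$$

Each link converges to this value without being told $n_l$ or $N$.

The time lags in (9) are essential. On every tree, the stationary law of $y_l(t)$ is centered Gaussian with variance $1/(2w_l)$. So the mean of any instantaneous statistic, including the quadratic forms in [8–10], carries no information about the rest of the tree. On a path, a common weight independent of $N$ has cost of order $N^2$, while the limiting weights above have cost of order $N^{3/2}$.

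*The supporting system of [10].* Let

$$A=\begin{bmatrix}0&1\\-\omega^2&0\end{bmatrix},\qquad B=D=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=[k_0,\ k_1],\qquad Q=\operatorname{diag}(q_1,q_2),$$

with $R=0$ and $\rho>0$. The values in [10] are $\omega=10$, $k_0=3.9324$, $k_1=2.1307$, $q_1=1$ and $q_2=2$. Then $\lambda_0=0$, and

$$h_0(\lambda)=\frac{q_1}{2k_1\lambda(\omega^2+k_0\lambda)}+\frac{q_2}{2k_1\lambda}.$$

The position of a mode has spectral density $\big((\omega^2+k_0\lambda-\nu^2)^2+k_1^2\lambda^2\nu^2\big)^{-1}$ at frequency $\nu$. Let $S_l(\nu)=2\int_0^\infty[\Gamma_l(s)]_{11}\cos(\nu s)\,\mathrm ds$. Partial fractions give

$$\frac{\partial J_0}{\partial w_l}=\rho+\frac{q_1k_0^2\,S_l(0)-(q_1+q_2\omega^2)(k_0^2+k_1^2\omega^2)\,S_l(\omega)}{2k_1\omega^2}.$$

On any graph, a link thus obtains the exact sensitivity of the global cost from the power of its relative position at two frequencies.

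### 4.2. Example for leader-follower cases

Take the single integrators above on a tree rooted at the leader. Let $n_l$ be the number of followers that reach the leader through link $l$. Then $J_0=\sum_l\big(n_l/(2w_l)+\rho w_l\big)$. By Theorem 4, $w_l(t)\to\sqrt{n_l/(2\rho)}$ almost surely. The limiting weight records how many followers depend on the link, although none of them sends a message.

## 5. Conclusions

For identical linear agents with independent white disturbances satisfying Assumption 1, the autocovariance on a link determines the exact derivative of the all-pairs cost with respect to its weight. Equal weighting of the pairs is necessary for this to hold on all graphs. The resulting link-local law stabilizes the network from arbitrary nonnegative weights. It attains the optimal average cost over the admissible weights under a scalar convexity condition, and a graph-independent multiple of it in general. The same law applies to leader-follower tracking with the star cost.

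Two problems remain open. The first is to bound the transient cost while keeping convergence to the optimum. The second is to determine how much of the gradient identity survives unequal disturbance intensities, measurement noise or directed links.
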